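\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\om}{\bm{\omega}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\drive}{drive}

\title{The Tensor Rank Estimate of the LRAT Algorithm Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LRAT algorithm of Wang and Navasca estimates the rank of a tensor by applying proximal alternating minimization to an $l_1$-regularized approximation problem and counting the nonzero coefficients of the limit. The limit always exists. We show that, in exact arithmetic, determining this count from the starting point is Turing equivalent to the halting problem, even for one fixed rational tensor. This holds for every rational regularization parameter $\lambda>0$ and step parameter $s>1$. We give two examples, each with a computable family of specially chosen rational starting points. In the first, all runs converge to global minimizers at a common linear rate, and it is undecidable whether the estimate is the true rank or a prescribed multiple of it. In the second, neither the limiting tensor nor its rank can be computed, so the convergence theorem admits no computable rate. We also give a thresholded count that is eventually correct on every run.
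\end{abstract}

\section{Introduction}
The rank of a matrix can be read from its singular values. For third-order tensors, finding the number of terms in a shortest canonical polyadic (CP) decomposition is NP-hard \cite{hastad,hillar}, and most numerical methods ask the user to supply it. Wang and Navasca \cite{wang} proposed to obtain it from the data by solving
\begin{equation}\label{problem}
\min_{\mb X,\mb Y,\mb Z,\bm\alpha}\ \frac12\Big\|\mc A-\sum_{r=1}^R\alpha_r\,\mb x_r\circ\mb y_r\circ\mb z_r\Big\|_F^2+\lambda\|\bm\alpha\|_1
\quad\text{s.t. }\|\mb x_r\|=\|\mb y_r\|=\|\mb z_r\|=1,
\end{equation}
where $R\ge\rank(\mc A)$. Their algorithm, LRAT, is an instance of proximal alternating linearized minimization \cite{bolte,xu}; a related method appears in \cite{karim}. They proved through the Kurdyka--{\L}ojasiewicz (KL) inequality that every run converges to a critical point. The output is the limiting tensor $\hat{\mc B}$ and the number $\hat R$ of nonzero entries of the limiting $\bm\alpha$.

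An implementation has to stop, and the experiments in \cite{wang} use an iteration cap and a tolerance. The natural next step would be a stopping rule that certifies $\hat R$. One might expect some such rule to exist, however slow. For rational data the iterates are exactly computable, and so are $\rank(\mc A)$ and a global minimizer of (\ref{problem}), by Tarski's theorem \cite{tarski}. We prove that there is no such rule. In this sense the estimate is harder to compute than the rank itself.

Several earlier results are related. Boche, Pohl and Poor \cite{boche} showed that block Gauss--Seidel minimization of certain computable continuous functions cannot be stopped effectively. Their objectives are built for the purpose, whereas here the form of the objective and the step sizes are prescribed. Symmetric Hopfield networks \cite{sima} and online gradient descent \cite{chat} can simulate computations with bounded memory, on instances that grow with the memory. The complexity of finding \emph{some} approximate critical point is determined in \cite{fearnley}. Undecidability in piecewise affine dynamics \cite{blondel} and in reflected dynamics on an orthant \cite{gamarnik} has been proved with counter machines, for systems that need not descend any objective. We take from \cite{blondel,gamarnik} the use of counter machines, from \cite{blondel} the idea of running one at a shrinking scale, and from \cite{branicky} the idea of updating one group of variables while another is held. To our knowledge, no uncomputability result has been published for a CP approximation algorithm.

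\subsection{Contributions}
Fix any rational $\lambda>0$, any rational step parameter $s>1$, and any integer $C\ge2$. Each of the first two results concerns one rational tensor and a computable family of rational starting points.
\begin{enumerate}
\item In Theorem \ref{first}, every run converges to a global minimizer of (\ref{problem}), with the same limiting tensor and the same linear error bound. Still, it is undecidable whether $\hat R=\rank(\mc A)$ or $\hat R=C\rank(\mc A)$.
\item In Theorem \ref{second}, it is undecidable whether $\hat R$ equals a given number $R_0$ or $\rank(\hat{\mc B})\ge CR_0$. The limiting tensors in the two cases are a fixed distance apart, so there is no computable convergence rate.
\item These lower bounds are sharp in terms of Turing degree. Counting the coefficients above a slowly decreasing threshold gives $\hat R$ eventually, on every run (Corollary \ref{degree}).
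\end{enumerate}
The tensors are very large and the starting points are highly symmetric. We make no claim about random starting points.

\subsection{Organization}
Section 2 recalls the algorithm and its convergence theory. Section 3 gives a counter machine that tolerates inexact updates. Section 4 constructs the tensor, and Section 5 shows that LRAT runs the machine. The main theorems are in Section 6, and Section 7 lists open questions.

\section{Notation}
Vectors, matrices and tensors are written $\mb a$, $\mb A$ and $\mc A$. Ranks are over $\mathbb R$, unmarked norms are Euclidean or operator norms, and $t_+=\max\{t,0\}$. We put $\mc T(\mb x,\mb y,\mb z)=\langle\mc T,\mb x\circ\mb y\circ\mb z\rangle$ and write $\mc T(\cdot,\mb y,\mb z)$ for its gradient in $\mb x$.

For $\om=(\mb X,\mb Y,\mb Z,\bm\alpha)$, let $\Psi(\om)$ be the objective of (\ref{problem}), with value $+\infty$ unless all columns are unit vectors. The fit is $\mc B=\sum_r\alpha_r\mb x_r\circ\mb y_r\circ\mb z_r$ and the residual is $\mc E=\mc A-\mc B$. An iteration of LRAT first replaces all $\mb x_r$ simultaneously by the normalizations of
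\begin{equation}\label{xstep}
\mb x_r+\frac{\alpha_r}{s\,d_X}\mc E(\cdot,\mb y_r,\mb z_r),\qquad
d_X=\max\Big\{1,\big\|(\alpha_r\alpha_{r'}\langle\mb y_r,\mb y_{r'}\rangle\langle\mb z_r,\mb z_{r'}\rangle)_{r,r'}\big\|_F\Big\}.
\end{equation}
It then treats $\mb Y$ and $\mb Z$ in the same way, recomputing $\mc E$ after each block. Finally,
\begin{equation}\label{astep}
\alpha_r\leftarrow\mc S_{\lambda\tau_n}\big(\alpha_r+\tau_n\mc E(\mb x_r,\mb y_r,\mb z_r)\big),\qquad \tau_n=1/(s\eta_n).
\end{equation}
Here $\mc S$ is soft thresholding and $\eta_n$ is the Frobenius norm of the Gram matrix of the $R$ tensors $\mb x_r\circ\mb y_r\circ\mb z_r$. If the vector in (\ref{xstep}) vanishes, every unit vector solves the proximal subproblem, and we keep the old one. Note that $d_X=1$ when $\|\bm\alpha\|\le1$, and that a component with $\alpha_r=0$ keeps its columns.

We use the following known facts about runs $\{\om^n\}$, with $\mc A,R,\lambda,s$ fixed.
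\begin{itemize}
\item[(F1)] There are $c_1,c_2>0$, depending only on an upper bound for $\Psi(\om^0)$, such that
\[
\Psi(\om^n)-\Psi(\om^{n+1})\ge c_1\|\om^{n+1}-\om^n\|^2,\qquad
\dist(0,\partial\Psi(\om^{n+1}))\le c_2\|\om^{n+1}-\om^n\|
\]
\cite[Section 4.2]{wang}.
\item[(F2)] Every run converges to a critical point \cite[Section 4.2]{wang}. Since $\Psi$ is semi-algebraic, the error is $O(n^{-a})$ for some $a>0$, with constants depending on the run \cite{attouch1,bolte}.
\item[(F3)] Let $\om^*$ be feasible and let $\mc U$ be a neighborhood of it. Every run that starts close enough to $\om^*$ and has $\Psi(\om^n)\ge\Psi(\om^*)$ for all $n$ stays in $\mc U$ \cite[Lemma 2.6 and its corollaries]{attouch2}.
\item[(F4)] $\Psi$ has finitely many critical values \cite{clarke}.
\end{itemize}

\section{A counter machine with inexact updates}
A counter machine is a map $\mb c\mapsto\mb c+\bm\Delta(\operatorname{sgn}\mb c)$ of $\mathbb N^D$ into itself, where $\bm\Delta:\{0,1\}^D\to\{-1,0,1\}^D$. Control states are stored as counters with values $0$ and $1$. By \cite{minsky}, we can fix a machine and a computable family of initial configurations, indexed by $\iota\in\mathbb N$, with the following property. Let $\mathbb H$ be the halting set and let $\mb c^0,\mb c^1,\dots$ be the orbit for input $\iota$. If $\iota\notin\mathbb H$, then $c_1^j=0$ for all $j$. If $\iota\in\mathbb H$, then $c_1^j=1$ for all large $j$.

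For $\mb r=(r_0,\dots,r_D)$, put $s_i(\mb r)=(3r_i-4r_0)_+-(3r_i-5r_0)_+$ and
\[
F(\mb r)=4\mb r+4\sum_{\bm\pi\in\{0,1\}^D}\Big(r_0-\sum_{i=1}^D|s_i(\mb r)-\pi_ir_0|\Big)_+(0,\bm\Delta(\bm\pi)).
\]
If $r_0>0$ and $|r_i/r_0-c_i-1|\le1/3$ for all $i\ge1$, then $s_i=r_0\operatorname{sgn}c_i$, and so
\begin{equation}\label{Fcode}
F(\mb r)=4\big(\mb r+r_0(0,\bm\Delta(\operatorname{sgn}\mb c))\big).
\end{equation}
Let $\Lambda$ be an integer Lipschitz constant of $F$ in the maximum norm. Put $\Lambda'=4\Lambda+4$, $U=100\Lambda'(\|\mb c^0\|_\infty+5)$ and $\mb r^0=U(1,\mb c^0+\mb 1)$. Call $\mb r$ a \emph{$j$-code} if
\[
|r_0/(4^jU)-1|\le0.1\quad\text{and}\quad|r_i/r_0-c^j_i-1|\le0.1\quad(1\le i\le D).
\]
The growth by a factor $4$ makes bounded errors harmless.

\begin{lemma}\label{codes}
If $\|\mb r^{l+1}-F(\mb r^l)\|_\infty\le\Lambda'$ for $0\le l<j$, then $\mb r^j$ is a $j$-code, and $\mb r^0\le\dots\le\mb r^j\le F(\mb r^j)$ entrywise.
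\end{lemma}
\begin{proof}
Since $F_0(\mb r)=4r_0$, we have $|r_0^j/(4^jU)-1|\le\Lambda'/(3U)$. By induction and (\ref{Fcode}), step $l$ changes the error in $r_i/r_0$ by at most $\Lambda'(\|\mb c^0\|_\infty+l+4)/(0.9\cdot4^{l+1}U)$. These numbers sum to less than $0.1$. Finally, a code satisfies $F_i(\mb r)\ge1.8r_i\ge r_i+\Lambda'$, which gives the ordering.
\end{proof}

We store codes in four \emph{banks} $\mb w_b\in\mathbb R^{D+1}$, with $b$ read modulo $4$. Let $\mb w=(1,\mb w_0,\dots,\mb w_3)\in\mathbb R^p$, where $p=4D+5$, and define
\begin{align}
g_b&=\max_i\,\big(F_i(\mb w_{b-1})-w_{b,i}\big),\notag\\
h_{b,i}&=\min\big\{1,\ F_i(\mb w_{b-1})-w_{b,i},\ 2-g_{b-1},\ w_{b-1,0}-w_{b+1,0}\big\},\label{hdef}\\
h_{\rm out}&=\max\Big\{-1,\ \min\big\{1,\ \min_b\max\{3w_{b,0}-2w_{b,1},\,g_b-2\}\big\}\Big\}.\notag
\end{align}
Let $\mb w^0$ have the banks $F^b(\mb r^0)$, $b=0,\dots,3$. A sequence starting at $\mb w^0$ is \emph{admissible} with step $\varsigma\in(0,1/5]$ if its first coordinate stays $1$ and
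\[
\varsigma\big(h_{b,i}(\mb w^n)-\tfrac14\big)_+\le w_{b,i}^{n+1}-w^n_{b,i}\le\varsigma\big(h_{b,i}(\mb w^n)+\tfrac14\big)_+ .
\]
Every finite admissible sequence extends to an infinite one.

\begin{lemma}\label{machine}
Along an infinite admissible sequence, $h_{\rm out}=1$ at all times if $\iota\notin\mathbb H$. If $\iota\in\mathbb H$, then $h_{\rm out}=-1$ on arbitrarily long time intervals.
\end{lemma}
\begin{proof}
We divide time into stages $j=3,4,\dots$. We claim that at the start of stage $j$ there are $\mb r^0,\dots,\mb r^{j-1}$ as in Lemma \ref{codes}, the banks $j-3,j-2,j-1$ hold the last three of them, and
\[
g_{j-1}\le1,\qquad-\Lambda'\le F_i(\mb r^{j-1})-w_{j,i}\le3\quad\text{for all }i.
\]
This holds for $j=3$ at time $0$. Stage $j$ lasts while $g_{j+1}>3$.

During the stage, bank $j-2\equiv j+2$ is frozen by the third entry of (\ref{hdef}), and bank $j-1$ by the fourth. A coordinate rises by at most $1/4$ per step, and only when it is below its target $F_i(\mb w_{b-1})$ plus $1/4$. Hence each coordinate of bank $j$ moves by at most $4$ in total and stays within $\Lambda'$ of $F_i(\mb r^{j-1})$. So bank $j$ is a $j$-code throughout.

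Initially $4w_{j,0}-w_{j+1,0}\ge3\cdot4^jU$, so the stage has at least $4^jU/\varsigma$ steps. In the first $3/\varsigma$ steps, $w_{j+1,0}$ rises by at most $4$, and the last two entries of (\ref{hdef}) for bank $j$ are at least $1$. Each coordinate of bank $j$ that is at least $1$ below its target then rises by at least $3\varsigma/4$ per step. Thus $g_j\le1$ after these steps, and this persists until the stage ends.

From then on the last two entries of (\ref{hdef}) for bank $j+1$ are at least $1$. Its targets are bounded, so the same speed estimate shows that the stage ends. Bank $j+1$ started below its targets by Lemma \ref{codes}, and they vary by at most $4\Lambda$. It therefore ends at most $4\Lambda+1/2$ above them. Taking $\mb r^j$ to be the final content of bank $j$ proves the claim for $j+1$.

At any time, one bank has $g_b>3$ and the others hold codes. For a code, $3r_0-2r_1\ge1$ if $c_1=0$, and $3r_0-2r_1\le-1$ if $c_1=1$. This proves the first assertion. If $c_1^j=1$, then $h_{\rm out}=-1$ during all but the first $3/\varsigma$ steps of stage $j$, which proves the second.
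\end{proof}

We now encode this system in a matrix. Replace the constants in $h_{b,i}$ and $h_{\rm out}$ by multiples of the first coordinate of $\mb w$. Maxima, minima and absolute values can be expressed through $(\cdot)_+$. So there is a list of functions
\[
P_i(\mb w)=\langle\mb a_i,\mb w\rangle+\sum_{p<j<i}a_{ij}P_j(\mb w)_+,\qquad p<i\le k,
\]
with rational coefficients, in which $P_k=h_{\rm out}$ and every $h_{b,i}$ occurs earlier. By inserting zero functions we may assume that $k\ge12$ and that $3k$ is a square. Let $\Lambda_1\ge1$ be an integer Lipschitz constant for all $P_i$ in the maximum norm. Working backwards, choose rationals $0<\gamma_{p+1}\le\dots\le\gamma_k=1/4$ with $\sum_j|a_{ij}|\gamma_j\le\gamma_i/4$. Put $\gamma_0=\gamma_{p+1}/(4\Lambda_1)$.

For $\mb u\in\mathbb R^k$, we call the first $p$ entries $\mb u_{\rm reg}$ the \emph{registers}, the last entry the \emph{output}, and the rest the \emph{gates}. Let $\drive(\mb u)\in\mathbb R^p$ have first entry $0$, and let its entry $(b,i)$ be the gate belonging to $h_{b,i}$. With $\mb J=\mb I_p+\mb 1\mb 1^T$, define $\mb W\in\mathbb Q^{k\times k}$ by
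\begin{equation}\label{Wdef}
(\mb W\mb u)_{\rm reg}=\gamma_0\mb J\drive(\mb u),\qquad
(\mb W\mb u)_i=\langle\mb a_i,\mb J^{-1}\mb u_{\rm reg}\rangle+\sum_{p<j<i}a_{ij}u_j-u_i\quad(i>p).
\end{equation}
The matrix $\mb W$ does not depend on $\iota$. If $\bm\Pi$ is the coordinate projection onto the registers, then $\bm\Pi\mb W\bm\Pi=0$.

\section{Construction of the tensor}
The entries of $\mb u$ will be rescaled deviations of $k$ coefficients of LRAT from their base values, and soft thresholding will supply $(\cdot)_+$. A sign symmetry keeps the columns of these components fixed. The matrix $\mb W$ is not symmetric, and the order of the block updates will supply the asymmetry.

\subsection{The tensor and the components}
Write $\mb x=(x_0,\dots,x_k)$ and $\mb y=(\mb y_1,\mb y_2,\mb y_3,\mb y_4)$, where $\mb y_l=(y_{il})_i\in\mathbb R^k$ for $l\le3$ and $\mb y_4\in\mathbb R^{5k}$. Split $\mb z$ like $\mb y$. Let $\mb B,\mb C\in\mathbb Q^{k\times5k}$ have norm at most $1/2$; they are chosen in Section 4.3. Define
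\begin{align*}
\mc T_0(\mb x,\mb y,\mb z)={}&x_0\Big(\sum_{l=1}^3\langle\mb y_l,\mb z_l\rangle+\tfrac12\langle\mb y_4,\mb z_4\rangle\Big)\\
&+\sum_{i=1}^kx_i\big(y_{i1}z_{i2}-y_{i2}z_{i1}+(\mb B\mb y_4)_iz_{i3}+y_{i3}(\mb C\mb z_4)_i\big).
\end{align*}
Let $\Sigma$ be the group of the four sign triples with product $1$. An element $\bm\sigma\in\Sigma^k$ multiplies $y_{il}$ and $z_{il}$ by $\sigma_{il}$ for $l\le3$, multiplies $x_i$ by $\sigma_{i3}$, and fixes the other coordinates. The invariant tensors, which include $\mc T_0$, are those supported on the cells
\begin{equation}\label{cells}
(0,il,il),\quad(0,*,*),\quad(i,i1,i2),\quad(i,i2,i1),\quad(i,*,i3),\quad(i,i3,*),
\end{equation}
where $*$ is any index of the fourth block. A \emph{symmetric configuration} has the following components.
\begin{itemize}
\item The \emph{hub} consists of the $N=4^k$ images under $\Sigma^k$ of one triple of unit vectors $(\mb x,\mb y,\mb z)$. Each has coefficient $m/N$.
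\item The $k$ \emph{units} have columns $(\mb e_i,\mb e_{i1},\mb e_{i2})$, up to signs. Their coefficients are $\beta_1,\dots,\beta_{k-1},\ell$.
\item The \emph{detectors} have a common coefficient $d$. Given $L\ge1$, we use one of two types. In type I they are $L$ copies of the last unit, and we put $\mc T=\mc T_0$. In type II we add basis vectors $\mb f_1,\dots,\mb f_L$ to each mode and put $\mc T=\mc T_0+\frac{61}{27}\sum_j\mb f_j\circ\mb f_j\circ\mb f_j$. There are then $4L$ detectors, indexed by $j\le L$ and $\bm\sigma\in\Sigma$, with columns
\[
\cos\psi_1\,\mb e_k+\sigma_1\sin\psi_1\,\mb f_j,\quad
\cos\psi_2\,\mb e_{k1}+\sigma_2\sin\psi_2\,\mb f_j,\quad
\cos\psi_3\,\mb e_{k2}+\sigma_3\sin\psi_3\,\mb f_j .
\]
\item The \emph{idle} components have coefficient $0$. They lie on further coordinates where $\mc A$ vanishes, and serve only to adjust $\eta_n$.
\end{itemize}
Let $\theta=(3k)^{-1/2}\in\mathbb Q$. The \emph{base point} $\om^*$ has
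\[
\mb x^*=\mb e_0,\quad\mb y^*=\mb z^*=\theta(\mb 1,\mb 1,\mb 1,\mb 0),\quad m=\ell=\tfrac12,\quad\beta_i=d=0,\quad(\cos\psi_l,\sin\psi_l)=(\tfrac45,\tfrac35),
\]
with positive signs on the units. Let $\mc B^*$ be its fit and set
\[
\mc A=\lambda\mc T+\mc B^*.
\]
At $\om^*$, the form $\mc T$ equals $1$ on every component that is not idle. Expanding the square gives, for every feasible $\om$,
\begin{equation}\label{identity}
\Psi(\om)-\Psi(\om^*)=\tfrac12\|\mc B-\mc B^*\|_F^2+\lambda\sum_r\big(|\alpha_r|-\alpha_r\mc T(\mb x_r,\mb y_r,\mb z_r)\big).
\end{equation}

\begin{lemma}\label{symmetry}
We have $|\mc T_0|\le1$ on triples of unit vectors. Each block update of LRAT preserves symmetric configurations.
\end{lemma}
\begin{proof}
For a unit vector $\mb x$, the matrix $\mc T_0(\mb x,\cdot,\cdot)$ is block diagonal. The block on $\{i1,i2\}$ has norm $(x_0^2+x_i^2)^{1/2}\le1$. For the remaining block, let $a,b,a',b'$ be the norms of $\mb y_3,\mb y_4,\mb z_3,\mb z_4$. By Cauchy--Schwarz, the square of its bilinear form is at most
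\[
(aa'+\tfrac12bb')^2+\tfrac14(ab'+ba')^2\le(a^2+b^2)(a'^2+b'^2).
\]

The four type II detectors with the same $j$ sum to a tensor supported on $(k,k1,k2)$ and $(f_j,f_j,f_j)$. Hence the residual is supported on (\ref{cells}) and on the cells $(f_j,f_j,f_j)$, and it is constant on the latter. The hub updates therefore commute with $\Sigma^k$ and stay in the original coordinates. No fiber through $(i,i1,i2)$ meets another cell of the support, so the columns of the units and of the type I detectors are fixed up to sign. For a type II detector,
\[
\mc E(\cdot,\mb y,\mb z)=\cos\psi_2\cos\psi_3\,\mc E_{k,k1,k2}\,\mb e_k+\sigma_1\sin\psi_2\sin\psi_3\,\mc E_{f_j,f_j,f_j}\,\mb f_j,
\]
and similarly in the other modes, so its form is preserved. The value $\mc E(\mb x_r,\mb y_r,\mb z_r)$ is common to the hub, common to the detectors, and zero on idle components. Thus (\ref{astep}) also preserves the form.
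\end{proof}

\subsection{Local convergence}
Call a symmetric configuration \emph{regular} if it lies in a small fixed neighborhood of $\om^*$, has $\bm\alpha\ge0$, and has $d=0$ in the case of type II. Near $\om^*$ we have $\|\bm\alpha\|<1$, and $\mc E(\mb x_r,\mb y_r,\mb z_r)$ is close to $\lambda$ on the components that are not idle. So for $\bm\alpha\ge0$, (\ref{astep}) becomes
\begin{equation}\label{relu}
\alpha_r\leftarrow\big(\alpha_r+\tau_n(\mc E(\mb x_r,\mb y_r,\mb z_r)-\lambda)\big)_+ .
\end{equation}
We describe the hub in the stereographic chart
\[
\mb x=\frac{(4-\|\dot{\mb x}\|^2)\mb x^*+4\dot{\mb x}}{4+\|\dot{\mb x}\|^2},\qquad\dot{\mb x}\perp\mb x^*,
\]
and likewise for $\mb y,\mb z$. Rational coordinates give rational unit vectors. We identify $\dot{\mb x}$ with a vector in $\mathbb R^k$. Put $\beta_k=\ell+Ld-\frac12$ and $\mb v=(\dot{\mb x},\dot{\mb y},\dot{\mb z},m-\frac12,\bm\beta)$. By (\ref{identity}), on regular configurations $\Psi-\Psi(\om^*)$ equals the smooth function
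\[
\Phi(\mb v)=\tfrac12\|\mc B-\mc B^*\|_F^2+\lambda m\big(1-\mc T_0(\mb x,\mb y,\mb z)\big).
\]

\begin{lemma}\label{local}
The quadratic part $\Phi_2$ of $\Phi$ at $\mb 0$ is positive definite. There are $c_3>0$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{errorbound}
\|\mb v\|\le c_3\dist(0,\partial\Psi(\om))\quad\text{for regular }\om,
\end{equation}
and such that every run from a regular point close enough to $\om^*$ stays regular and satisfies $\|\mb v^n\|\le c_3\vartheta^n\|\mb v^0\|$. For type II, the last assertion holds as long as $d$ stays zero.
\end{lemma}
\begin{proof}
Up to terms of third order,
\begin{align}
1-\mc T_0={}&\tfrac12\|\dot{\mb x}\|^2+\tfrac12\sum_{l=1}^3\|\dot{\mb y}_l-\dot{\mb z}_l\|^2+\tfrac12\big(\|\dot{\mb y}_4\|^2+\|\dot{\mb z}_4\|^2-\langle\dot{\mb y}_4,\dot{\mb z}_4\rangle\big)\label{quad}\\
&-\theta\big\langle\dot{\mb x},(\dot{\mb y}_1-\dot{\mb z}_1)-(\dot{\mb y}_2-\dot{\mb z}_2)+\mb B\dot{\mb y}_4+\mb C\dot{\mb z}_4\big\rangle.\notag
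\end{align}
Since $\theta\le1/6$, this is positive definite in $\dot{\mb x}$, $\dot{\mb y}_l-\dot{\mb z}_l$ $(l\le3)$, $\dot{\mb y}_4$ and $\dot{\mb z}_4$. Let $\mu=\theta^2/2$. To first order, the only nonzero entries of $\mc B-\mc B^*$ are
\begin{equation}\label{entries}
\theta^2(m-\tfrac12)+\tfrac\theta2(\dot y_{il}+\dot z_{il}),\qquad\mu\dot x_i+\beta_i,\qquad\mu\dot x_i,
\end{equation}
at $(0,il,il)$, $(i,i1,i2)$ and $(i,i2,i1)$ respectively. If $\Phi_2(\mb v)=0$, then (\ref{quad}) and (\ref{entries}) vanish. Since $\sum\dot y_{il}=\sum\dot z_{il}=0$, this forces $m=\frac12$ and then $\mb v=\mb 0$.

Thus $\Phi(\mb v)$ and $\langle\nabla\Phi(\mb v),\mb v\rangle$ are both comparable to $\|\mb v\|^2$ near $\mb 0$. The direction $\mb v$ lifts to a tangent direction at $\om$ that moves only hub columns and positive coefficients, with $\ell$ carrying the change of $\beta_k$. Every element of $\partial\Psi(\om)$ has inner product $\langle\nabla\Phi(\mb v),\mb v\rangle$ with this lift. This proves (\ref{errorbound}).

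Now (F1) gives $\Phi(\mb v^{n+1})\le c\,(\Phi(\mb v^n)-\Phi(\mb v^{n+1}))$ for consecutive regular iterates, so $\mb v^n$ decays geometrically. A step from a regular point has length $O(\|\mb v^n\|)$, and (\ref{relu}) preserves nonnegativity. The total length is therefore $O(\|\mb v^0\|)$, and by induction the run stays regular.
\end{proof}

Let $\bm\xi$ be the orthogonal projection of $(\dot{\mb x},\dot{\mb y},\dot{\mb z})$ onto the subspace $\dot{\mb y}_1+\dot{\mb y}_2=\dot{\mb z}_1+\dot{\mb z}_2=\dot{\mb y}_3=\dot{\mb z}_3=\mb 0$. Write $\mb O\bm\xi=\dot{\mb x}$. By (\ref{quad}) and (\ref{entries}), $\Phi_2$ has no cross terms between $(\bm\xi,\bm\beta)$ and the remaining variables.

At $\om^*$, the vector $\mb g=\mc E(\cdot,\mb y,\mb z)$ of the hub equals $\lambda\mb x^*$. Let $\dot{\mb g}$ be the tangential part of its first variation. Then $\nabla_{\dot{\mb x}}\Phi_2=\frac12(\lambda\dot{\mb x}-\dot{\mb g})$, and (\ref{xstep}) linearizes to
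\[
\dot{\mb x}\leftarrow\frac{2Ns\,\dot{\mb x}+\dot{\mb g}}{2Ns+\lambda}=\dot{\mb x}-t\nabla_{\dot{\mb x}}\Phi_2,\qquad t=\frac2{2Ns+\lambda}.
\]
The same holds for $\dot{\mb y}$ and $\dot{\mb z}$. The three steps compose to a rational linear map $\bm\xi\mapsto\mb M\bm\xi+\mb G\bm\beta$, which does not depend on the detectors or the idle components. The three diagonal blocks of the Hessian have norm at most $\lambda/2+1/4<1/t$. So for $\bm\beta=\mb 0$ a sweep strictly decreases $\Phi_2$ unless $\bm\xi=\mb 0$, and $\mb M$ has spectral radius less than $1$.

Suppose that $\bm\xi=\mb 0$ and $\bm\beta=\mb 0$. Then $\mb x=\mb e_0$, $\mb y_1=\mb y_2$, $\mb z_1=\mb z_2$ and $\mb y_4=\mb z_4=\mb 0$. The residual differs from $\lambda\mc T$ only on the cells $(0,il,il)$, by equal amounts for $l=1,2$. Hence the nonlinear updates keep $\bm\xi=\mb 0$ and $\mc E_{i,i1,i2}=\lambda$. Let $\tau$ be the value of $\tau_n$ at $\om^*$. Taylor's theorem now gives, for a step from a regular point whose detector columns are those of $\om^*$,
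\begin{equation}\label{linear}
\begin{aligned}
\bm\xi^{n+1}&=\mb M\bm\xi^n+\mb G\bm\beta^n+O\big(\|\mb v^n\|\,\|(\bm\xi^n,\bm\beta^n)\|\big),\\
\tilde{\bm\beta}^{n+1}&=(1-\tau)\bm\beta^n-\tau\mu\mb O(\mb M\bm\xi^n+\mb G\bm\beta^n)+O\big(\|\mb v^n\|\,\|(\bm\xi^n,\bm\beta^n)\|\big).
\end{aligned}
\end{equation}
Here $\tilde\beta_i^{n+1}=\beta_i^n+\tau_n(\mc E_{i,i1,i2}-\lambda)$, so that $\beta_i^{n+1}=(\tilde\beta_i^{n+1})_+$ for $i<k$.

\subsection{Choice of the parameters}
The machine will run at the scale $\rho^n$, with $\rho<1$ close to $1$. Define
\begin{gather*}
\mb S=(\rho\mb I-\mb M)^{-1}\mb G,\qquad\mb D=-\mu\mb O\mb M/\rho,\qquad\tilde{\mb D}=\mb D(\mb I-\mb M/\rho)^{-1},\\
\mb V=\Big(\frac{1-\tau}\rho-1\Big)\mb I-\tau\mu\mb O\mb S.
\end{gather*}

\begin{lemma}\label{tuning}
For every rational $\rho<1$ close enough to $1$ there is a positive rational $\tau=O(1-\rho)$ with the following property. For every small enough rational $\delta>0$, there are rational $\mb B,\mb C$ of norm at most $1/2$ such that
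\begin{equation}\label{Veq}
\mb V=\delta\mb W(\mb I+\tau\bm\Pi\tilde{\mb D}\mb S),\qquad\bm\Pi\mb V=\delta\bm\Pi\mb W.
\end{equation}
The norms of $\mb S,\mb D,\tilde{\mb D}$ and the sum $\sum_j\|(\mb M/\rho)^j\|$ are bounded independently of $\rho$ and $\delta$.
\end{lemma}
\begin{proof}
Put $\nu=t\lambda/2$ and $\bar\nu=1-\nu$. For a small $\mb K\in\mathbb Q^{k\times k}$, take $\mb B=(\frac14\mb I,\mb B_1)$ and $\mb C=(\mb C_1,\mb 0)$ with
\begin{equation}\label{BC}
\frac\nu2\mb C\mb B^T=\frac{\mb K^T-\bar\nu\mb K}{1+\bar\nu},\qquad
\mb B\mb B^T+\mb C\mb C^T=\frac18\mb I-\frac{\mb K+\mb K^T}{1+\bar\nu}.
\end{equation}
The first equation determines $\mb C_1=O(\|\mb K\|)$. The second prescribes $\mb B_1\mb B_1^T$ as a rational positive definite matrix near $\mb I/16$. Symmetric Gaussian elimination and the four-square theorem give a solution $\mb B_1\in\mathbb Q^{k\times4k}$. The norms of $\mb B$ and $\mb C$ are below $1/2$. After an orthogonal change of coordinates in the fourth block, $\mb B_1=((\mb B_1\mb B_1^T)^{1/2},\mb 0)$. So up to orthogonal equivalence $\mb M$ depends continuously on $\mb K$. This gives the stated bounds for $(\rho,\mb K)$ near $(1,\mb 0)$.

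We compute $\mb H(q)=\mb O(q\mb I-\mb M)^{-1}\mb G$ for $q$ near $1$. By (\ref{quad}) and (\ref{entries}), the system $q\bm\xi=\mb M\bm\xi+\mb G\bm\beta$ contains the equations
\begin{align*}
(q-\bar\nu+2t\mu^2)\dot{\mb x}&=\nu\theta\big(2\dot{\mb y}_1-2\dot{\mb z}_1+\mb B\dot{\mb y}_4+\mb C\dot{\mb z}_4\big)-t\mu\bm\beta,\\
(q-\bar\nu)\dot{\mb y}_4&=\nu\big(\tfrac12\dot{\mb z}_4+q\theta\mb B^T\dot{\mb x}\big),\qquad
(q-\bar\nu)\dot{\mb z}_4=\nu q\big(\tfrac12\dot{\mb y}_4+\theta\mb C^T\dot{\mb x}\big).
\end{align*}
The factors $q$ on the right mark variables already updated in the sweep. The last two equations give
\[
\mb B\dot{\mb y}_4+\mb C\dot{\mb z}_4=\frac{\nu\theta q}{(q-\bar\nu)^2-\nu^2q/4}\Big[(q-\bar\nu)(\mb B\mb B^T+\mb C\mb C^T)+\frac\nu2(\mb B\mb C^T+q\,\mb C\mb B^T)\Big]\dot{\mb x}.
\]
By (\ref{BC}), the bracket equals $\frac18(q-\bar\nu)\mb I+(1-q)\mb K$; the terms in $\mb K^T$ cancel. The equations for $\dot{\mb y}_1,\dot{\mb z}_1$ have scalar coefficients and involve only these vectors and $\dot{\mb x}$. They are uniquely solvable near $q=1$ because $\Phi_2$ is positive definite. Therefore
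\begin{equation}\label{transfer}
\mb H(q)=\big(\chi(q)\mb I-\varphi(q)\mb K\big)^{-1},
\end{equation}
where $\chi,\varphi\in\mathbb Q(q)$ do not depend on $\mb K$ and are regular at $1$, and $\varphi(q)\ne0$ for $q\neq1$ near $1$.

For $q=1$ and $\mb K=\mb 0$, the system minimizes $\Phi_2$ over $\bm\xi$ for given $\bm\beta$. Hence $\chi(1)\neq0$, and the minimum is $\frac12(1+\mu/\chi(1))\|\bm\beta\|^2$, which is positive for $\bm\beta\ne\mb 0$. We may thus set
\[
\tau=\frac{1-\rho}{1+\mu\rho/\chi(\rho)}>0,\qquad\text{so that}\qquad\mb V=\tau\mu\big(\chi(\rho)^{-1}\mb I-\mb H(\rho)\big).
\]
By (\ref{transfer}), every small rational $\mb V$ arises from a small rational $\mb K$.

From the definitions, $\tilde{\mb D}\mb S=-\mu\mb O\mb M(\rho\mb I-\mb M)^{-2}\mb G=\mu(\mb H(\rho)+\rho\mb H'(\rho))$. Differentiating (\ref{transfer}) gives
$\mb H'=-(\chi'-\chi\varphi'/\varphi)\mb H^2-(\varphi'/\varphi)\mb H$.
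Hence $\tilde{\mb D}\mb S=b_0\mb I+b_1\mb V+b_2\mb V^2$, with rationals $b_j$ that do not depend on $\mb K$. For small $\delta$, the linear equation
\[
\mb V=\delta\mb W+\delta\tau\mb W\big(b_0\bm\Pi+b_1\delta\bm\Pi\mb W+b_2\delta\bm\Pi\mb W\mb V\big)
\]
has a unique solution, which is rational and tends to $\mb 0$ with $\delta$. Since $\bm\Pi\mb W\bm\Pi=0$, it satisfies $\bm\Pi\mb V=\delta\bm\Pi\mb W$. The expression in parentheses is then $\bm\Pi\tilde{\mb D}\mb S$, which proves (\ref{Veq}).
\end{proof}

It remains to make LRAT use this $\tau$, that is, to arrange $\eta^2=(s\tau)^{-2}$ at $\om^*$. An idle component on its own coordinates adds $1$ to $\eta^2$. An idle pair with inner product $a$ adds $2+2a^2$, and every rational $a\in[0,1]$ is an inner product of unit vectors in $\mathbb Q^5$. By the four-square theorem, four pairs and some single components can add any rational number that is at least $8$. This suffices when $\rho$ is close to $1$.

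The order of the choices is as follows. The matrix $\mb W$ is fixed first, then $L$, then $\rho$ close to $1$, and then $\delta$ small in terms of $\rho$. This fixes $\mc A$ and $R$, independently of $\iota$.

\section{Simulation of the machine}
For a scale $\varepsilon>0$, define along a run
\begin{gather}
\mb u^n=\frac{\bm\beta^n}{\varepsilon\rho^n},\qquad\tilde{\mb u}^n=\frac{\tilde{\bm\beta}^n}{\varepsilon\rho^n},\qquad\bm\zeta^n=\frac{\bm\xi^n}{\varepsilon\rho^n}-\mb S\mb u^n,\notag\\
\tilde{\mb w}^n=\mb J^{-1}\big(\mb u^n+\tau\tilde{\mb D}(\bm\zeta^n+\mb S\mb u^n)\big)_{\rm reg},\qquad
\mb w^n=\mb w^0+\delta\gamma_0\sum_{j<n}\drive(\mb u^j).\label{wdef}
\end{gather}
Here $\mb w^0$ is the initial vector of Section 3 for the input $\iota$. Equations (\ref{linear}) become
\begin{equation}\label{normalized}
\begin{aligned}
\tilde{\mb u}^{n+1}&=\mb u^n+\mb V\mb u^n+\tau\mb D\bm\zeta^n+\bm\epsilon_1^n,\\
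\bm\zeta^{n+1}&=(\mb M/\rho)\bm\zeta^n-\mb S(\mb u^{n+1}-\mb u^n)+\bm\epsilon_2^n,
\end{aligned}
\end{equation}
and Lemma \ref{local} gives
\begin{equation}\label{errors}
\|\bm\epsilon_1^n\|+\|\bm\epsilon_2^n\|\le c_4\vartheta^n\|\mb v^0\|(\|\mb u^n\|+\|\bm\zeta^n\|),
\end{equation}
with $c_4$ independent of $\iota$, $\varepsilon$ and $n$.

We now define the starting point $\om^0_\iota$. Take $u_i^0=P_i(\mb w^0)_+$ on the gates, $u_k^0=1$ and $\bm\zeta^0=\mb 0$. Determine the registers from the linear system $\tilde{\mb w}^0=\mb w^0$, which is nonsingular for small $\tau$. Then $\bm\beta^0=\varepsilon\mb u^0$ and $\bm\xi^0=\varepsilon\mb S\mb u^0$. All other coordinates, including $d=0$, are those of $\om^*$. Finally take $\varepsilon=\varepsilon_0/\|\mb w^0\|_1^2$, where $\varepsilon_0$ is a small positive rational independent of $\iota$. The point $\om_\iota^0$ is rational and computable from $\iota$, and it tends to $\om^*$ uniformly in $\iota$ as $\varepsilon_0\to0$.

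Let $n_*\le\infty$ be the first time at which $\beta_k<0$ or a type II detector has a nonzero coefficient. Put $\bar\delta=4\delta/(1-\rho)$. We may assume that $(L+1)(1-\rho)\le1$ and $\bar\delta\le1/2$.

\begin{lemma}\label{tracking}
The sequence $\{\mb w^n\}_{n<n_*}$ is admissible with step $\delta\gamma_0$. For $n<n_*$ the registers are positive, $0\le u_k^n\le2$, and
\begin{equation}\label{gate}
\big|\tilde u_i^{n+1}-(1-\delta)u_i^n-\delta P_i(\mb w^n)\big|\le\delta\gamma_i/2\qquad(p<i\le k).
\end{equation}
\end{lemma}
\begin{proof}
In this proof the constants in $O(\cdot)$ do not depend on $\rho,\delta,\iota,n$. We show by induction on $n<n_*$ that
\begin{itemize}
\item[(a)] $\tilde{\mb w}^n-\mb w^n=O(\delta^2)$ and $\|\bm\zeta^n\|\le c_5\delta$, where $c_5=O(1)$ is fixed below;
\item[(b)] $(P_i(\mb w^n)-\gamma_i)_+\le u_i^n\le(P_i(\mb w^n)+\gamma_i)_+$ for every gate $i$;
\item[(c)] $u_k^n\le2$, and $u_k^n\le2\bar\delta$ if $d^n>0$.
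\end{itemize}
They hold at time $0$. Assume that they hold up to time $n$.

\emph{Sizes and errors.} By (b), the sequence $\mb w^0,\dots,\mb w^{n+1}$ is admissible. Hence $\mb w^n\ge0$ and $1\le\|\mb w^n\|_1\le\|\mb w^0\|_1+pn$. Also,
\begin{equation}\label{slow}
|P_i(\mb w^{n+1})-P_i(\mb w^n)|\le\tfrac54\Lambda_1\delta\gamma_0\le\delta\gamma_i/2.
\end{equation}
The gates and the output are $O(\|\mb w^n\|_1)$, and every entry of $\mb J\mb w^n$ is at least $\|\mb w^n\|_1$. For small $\tau$ and $\delta$, (\ref{wdef}) and (a) then give $\mb u^n=O(\|\mb w^n\|_1)$ and show that every register is at least $1/2$. By (\ref{errors}), the errors up to time $n$ have total norm at most $c_6\varepsilon\|\mb w^0\|_1^2=c_6\varepsilon_0$, with $c_6$ independent of $\iota$, $\varepsilon$ and $n$. We choose $\varepsilon_0\le\delta^2/c_6$.

\emph{Gates.} By (\ref{Wdef}), (\ref{Veq}) and (\ref{wdef}), for $i>p$,
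\[
(\mb V\mb u^n)_i=\delta\Big(\big\langle\mb a_i,\tilde{\mb w}^n-\tau\mb J^{-1}(\tilde{\mb D}\bm\zeta^n)_{\rm reg}\big\rangle+\sum_ja_{ij}u_j^n-u_i^n\Big).
\]
By (a), (b) and (\ref{normalized}), the left side of (\ref{gate}) is at most $\delta(\gamma_i/4+O(\tau c_5+\delta))$. This proves (\ref{gate}) for small $\tau$ and $\delta$.

Let $i$ be a gate. If $P_i(\mb w^n)<-\gamma_i$, then $u_i^n=u_i^{n+1}=0$, and (b) persists by (\ref{slow}). Otherwise $|u_i^n-P_i(\mb w^n)|\le\gamma_i$. Then (\ref{gate}) gives $|\tilde u_i^{n+1}-P_i(\mb w^n)|\le\gamma_i-\delta\gamma_i/2$, and (b) again persists by (\ref{slow}). In both cases $|u_i^{n+1}-u_i^n|\le\delta$.

\emph{Registers.} By (\ref{Veq}), $(\mb V\mb u^n)_{\rm reg}=\delta\gamma_0\mb J\drive(\mb u^n)=O(\delta)$. If $\tau c_5\le1$, the registers therefore change by $O(\delta)$ and are not thresholded to zero. By (\ref{normalized}), the increment of $\tilde{\mb D}(\bm\zeta+\mb S\mb u)$ is $-\mb D\bm\zeta^n+\tilde{\mb D}\bm\epsilon_2^n$. The terms in $\bm\zeta^n$ cancel, leaving
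\[
\tilde{\mb w}^{n+1}-\tilde{\mb w}^n=\delta\gamma_0\drive(\mb u^n)+\mb J^{-1}(\bm\epsilon_1^n+\tau\tilde{\mb D}\bm\epsilon_2^n)_{\rm reg}.
\]
Summing proves the first part of (a).

\emph{Output.} Let $\Gamma_n=\rho\tilde u_k^{n+1}-u_k^n$. By the definition of $\tilde\beta_k$, and by (\ref{gate}) with $|P_k|\le1$,
\begin{equation}\label{Gamma}
\varepsilon\rho^n\Gamma_n=\tau_n(\mc E_{k,k1,k2}-\lambda),\qquad|\Gamma_n+(1-\rho)u_k^n|\le4\delta.
\end{equation}
Suppose that $n+1<n_*$. By (\ref{relu}), $\rho u_k^{n+1}=u_k^n+\kappa\Gamma_n$ for some $\kappa\in[1,L+1]$. We can take $\kappa=1$ if $d^n=d^{n+1}=0$, and $\kappa=L+1$ if $d^{n+1}>0$. Equivalently,
\begin{equation}\label{output}
u_k^{n+1}=\tilde u_k^{n+1}+(\kappa-1)\Gamma_n/\rho.
\end{equation}
If $d^{n+1}=0$, then $\kappa=1$ or $\Gamma_n\le0$, and so $u_k^{n+1}\le\tilde u_k^{n+1}\le2$. If $d^{n+1}>0$, then $d^n>0$ or $\Gamma_n>0$. Either way $u_k^n\le2\bar\delta$, and
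\[
\rho u_k^{n+1}\le\big(1-(L+1)(1-\rho)\big)2\bar\delta+(L+1)(1-\rho)\bar\delta\le2\rho\bar\delta .
\]
This proves (c). Whenever $\kappa>1$ we have $u_k^n\le2\bar\delta$, hence $|\Gamma_n|\le12\delta$. So $u_k^{n+1}-u_k^n=O(\delta)$ in all cases.

\emph{Closing the induction.} All increments of $\mb u$ are $O(\delta)$, with a constant that does not depend on $c_5$ once $\tau c_5$ is small. The second equation in (\ref{normalized}) and the bound on $\sum_j\|(\mb M/\rho)^j\|$ give $\bm\zeta^{n+1}=O(\delta)$. We take $c_5$ to be the constant in this estimate.
\end{proof}

\begin{lemma}\label{dichotomy}
If $\iota\notin\mathbb H$, then $d^n=0$ for all $n$ and the run converges linearly to $\om^*$. If $\iota\in\mathbb H$, then $n_*<\infty$.
\end{lemma}
\begin{proof}
While $d$ has always been zero, the value of $\mc E$ on a detector is $\lambda+a(\mc E_{k,k1,k2}-\lambda)$, where $a=1$ for type I and $a=(4/5)^3$ for type II. So $d$ first becomes positive exactly when $\mc E_{k,k1,k2}>\lambda$.

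Let $\iota\notin\mathbb H$. We show by induction that $d^n=0$ and $u_k^n\ge3/4$. Lemmas \ref{machine} and \ref{tracking} give $P_k(\mb w^n)=1$. By (\ref{Gamma}), $\Gamma_n<0$, so $d^{n+1}=0$. By (\ref{gate}), $u_k^{n+1}\ge\frac34(1-\delta)+\frac78\delta\ge\frac34$. Convergence follows from Lemma \ref{local}.

Let $\iota\in\mathbb H$ and suppose that $n_*=\infty$. Then $P_k(\mb w^n)=-1$ on arbitrarily long intervals. On such an interval (\ref{gate}) gives $\tilde u_k^{n+1}\le u_k^n-\frac78\delta$. Hence $\Gamma_n<0$, and (\ref{output}) gives $u_k^{n+1}\le u_k^n-\frac78\delta$. This contradicts $0\le u_k^n\le2$.
\end{proof}

\section{Uncomputability of the estimated rank}
The first theorem shows that global optimality and a known linear rate do not suffice to determine $\hat R$.

\begin{theorem}\label{first}
Let $\lambda>0$ and $s>1$ be rational, and let $C\ge2$ be an integer. There are a rational third-order tensor $\mc A$, an integer $R\ge\rank(\mc A)$, a tensor $\mc B^*$, constants $c>0$ and $\vartheta\in(0,1)$, and a computable sequence of rational starting points $\om_\iota^0$ with the following properties.
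\begin{itemize}
\item[(i)] From every $\om^0_\iota$, LRAT converges to a global minimizer $\hat\om$ of (\ref{problem}) with fit $\mc B^*$, and $\|\om^n-\hat\om\|\le c\vartheta^n$.
\item[(ii)] $\hat R=\rank(\mc A)$ if $\iota\notin\mathbb H$, and $\hat R=C\rank(\mc A)$ if $\iota\in\mathbb H$.
\end{itemize}
\end{theorem}
\begin{proof}
Use type I detectors with $L=(C-1)(N+1)$. By (\ref{identity}) and Lemma \ref{symmetry}, $\Psi(\om^*)$ is the global minimum. Lemma \ref{local} and (F1) then give (i).

If $\iota\notin\mathbb H$, the limit is $\om^*$, so $\hat R=N+1$. Let $\iota\in\mathbb H$. In (\ref{relu}), the coefficients $\ell$ and $d$ receive the same increment before the positive part is taken, and $\ell$ stays near $1/2$. Hence $\ell-d$ is nonincreasing. At the finite time $n_*$ we have $\ell-d\le\ell+Ld<1/2$. In the limit $\ell+Ld=1/2$, so $(L+1)d>0$. Since $\beta_1,\dots,\beta_{k-1}$ tend to zero, $\hat R=N+1+L=C(N+1)$.

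It remains to arrange that $\rank(\mc A)=N+1$. So far $\rank(\mc A)\le8k(k+1)\le N$. Add diagonal entries equal to $1$ to $\mc T$, one at a time, on new coordinates. Each raises the rank of $\mc A$ by at most one, and the rank tends to infinity, so at some point it equals $N+1$. No column uses these coordinates, so the runs are unchanged. The bound $|\mc T|\le1$ is preserved under direct sums, so (i) still holds.
\end{proof}

\begin{remark}
For $\iota\notin\mathbb H$ the registers are positive at every iteration, so $\|\bm\alpha^n\|_0>\hat R$ for all $n$. Counting the nonzero coefficients of an iterate never gives $\hat R$ on these runs.
\end{remark}

The extra components in Theorem \ref{first} are copies of one component, and merging equal components would remove them. In the next theorem the limiting tensor itself changes.

\begin{theorem}\label{second}
Let $\lambda>0$ and $s>1$ be rational, and let $C\ge2$ be an integer. There are rational third-order tensors $\mc A$ and $\mc B^*$, positive integers $R\ge\rank(\mc A)$ and $R_0$, a constant $c>0$, and a computable sequence of rational starting points $\om^0_\iota$ with the following properties.
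\begin{itemize}
\item[(i)] If $\iota\notin\mathbb H$, then LRAT converges linearly, $\hat{\mc B}=\mc B^*$ and $\hat R=R_0$.
\item[(ii)] If $\iota\in\mathbb H$, then $\|\hat{\mc B}-\mc B^*\|_F\ge c$ and $\hat R\ge\rank(\hat{\mc B})\ge CR_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Use type II detectors with $R_0=N+1$ and $L=CR_0$. Then $\rank(\mc A)\le N+L\le R$, and (i) follows from Lemma \ref{dichotomy}.

Let $\iota\in\mathbb H$. Suppose that $d$ stayed zero. Then $\mc E_{k,k1,k2}\le\lambda$ at every coefficient update, so $\beta_k$ would be nonincreasing. By Lemma \ref{local} it would tend to zero, and so it would never be negative. This contradicts $n_*<\infty$. Thus $d$ becomes positive at some time.

We claim that $\Psi(\hat\om)<\Psi(\om^*)$. The value of $\mc T$ on a detector is
\[
\textstyle\prod_l\cos\psi_l+\frac{61}{27}\prod_l\sin\psi_l .
\]
At $\om^*$ this equals $1$, and each of its three partial derivatives equals $4/15$. Choose a neighborhood $\mc U$ of $\om^*$, inside the one defining regularity, on which the values of both $\mc T$ and the current residual on a detector have positive partial derivatives in the angles. This is possible because $\mc E=\lambda\mc T$ at $\om^*$.

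Suppose that the claim fails. For small $\varepsilon_0$, (F3) keeps the run and its limit in $\mc U$, and (\ref{relu}) keeps $\bm\alpha\ge0$. By (\ref{xstep}), the angles are constant when $d=0$ and increase strictly when $d>0$. So $\mc T>1$ on the limiting detectors. The limit is critical, and the derivative of $\Psi$ in a detector angle is nonzero when $d>0$. Hence $d=0$ in the limit. The limit is then regular, and (\ref{errorbound}) gives $\mb v=\mb 0$ and $\mc E=\lambda\mc T$. Now $\mc E$ exceeds $\lambda$ on a detector, which contradicts criticality in its coefficient. This proves the claim.

By (F4), there is $c'>0$, independent of $\iota$, with $\Psi(\hat\om)\le\Psi(\om^*)-c'$. By Lemma \ref{symmetry}, the restriction of $\hat{\mc B}$ to the coordinates $\mb f_j$ is $b\sum_j\mb f_j\circ\mb f_j\circ\mb f_j$ for some $b$. Since $|\mc T_0|\le1$, (\ref{identity}) gives
\[
-c'\ge\Psi(\hat\om)-\Psi(\om^*)\ge-\tfrac{61}{27}\lambda Lb .
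\]
So $b\ge c:=27c'/(61\lambda L)$. The restriction has rank $L$, and $\mc B^*$ vanishes on these coordinates. This proves (ii).
\end{proof}

Finally, we show that the halting problem is also an upper bound.

\begin{corollary}\label{degree}
On every run of LRAT,
\begin{equation}\label{count}
\#\big\{r:|\alpha_r^n|>1/\lceil\log_2n\rceil\big\}=\hat R\quad\text{for all large }n.
\end{equation}
For the data of either theorem, computing $\hat R$ from a rational starting point is Turing equivalent to the halting problem. For the data of Theorem \ref{second}, no algorithm computes from each rational starting point an index $n$ with $\|\mc B^n-\hat{\mc B}\|_F\le c/3$.
\end{corollary}
\begin{proof}
By (F2), a coefficient with limit zero is $O(n^{-a})$, so it eventually lies below the threshold. Every other coefficient eventually lies above it. This proves (\ref{count}). For rational data the iterates are computable real algebraic numbers, so the left side of (\ref{count}) is computable. By the limit lemma \cite{shoenfield}, $\hat R$ is computable from $\mathbb H$. Either theorem gives the converse. An index $n$ as in the last assertion would decide whether $\iota\in\mathbb H$, because $\|\mc B^n-\mc B^*\|_F$ would be at most $c/3$ in one case and at least $2c/3$ in the other.
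\end{proof}

\section{Conclusion and future work}
The convergence theorem for LRAT cannot be supplemented by a computable rate, or by a stopping rule that certifies the estimated rank from every starting point. This remains true for every rational $\lambda>0$ and for arbitrarily large $s$, that is, for arbitrarily cautious steps. The count (\ref{count}) is eventually correct, but the time at which it becomes correct has no computable bound.

Our examples rely on exact symmetry and on components whose residual correlation tends exactly to $\lambda$. We do not know whether $\hat R$ can be certified with probability one from a random starting point. It is also open how small the tensor can be, and whether the limit is computable in the unregularized case $\lambda=0$, where there is no thresholding.

\end{document}
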